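# The Price of Not Knowing the Agents' Distribution in Online Coalitional Skill Formation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *online coalitional skill formation* (**OCSF**), an organizer screens i.i.d. agents and irrevocably assigns some of them to tasks, aiming to give each task a coalition with a required mix of skills. When the agents' distribution is *unknown*, the algorithms proposed for this model meet the requirements only approximately, with error bounds exponential in the number of skills $m$. We study how many more agents an organizer must screen to meet the requirements *exactly*, relative to the best online organizer that *knows* the distribution. For requirements that can be tracked with $N$ states, we prove that the worst-case factor is $(1+o(1))\ln N/\ln\ln N$, with no assumption on the distribution. For OCSF with fixed numbers of tasks, seats and levels, this gives $O(m/\log m)$, which is tight already for one task with two seats. We then treat *infinite* skill domains and *arbitrary* requirements, where the factor is nearly linear in the number of seats. If a small constant fraction of the seats may stay vacant, it becomes sublogarithmic in the optimal screening time and the number of tasks, whatever the requirements are.

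## KEYWORDS

Coalition Formation; Task Allocation; Online Algorithms; Sample Complexity; Stochastic Shortest Paths

## 1 INTRODUCTION

Crowdsourcing platforms, rescue operations and citizens' assemblies recruit from a stream of candidates, each of whom must be answered on the spot. A candidate's usefulness depends on who else is recruited, and every assignment changes which candidates can complete the team. Cohen and Agmon [4] model this situation as *online coalitional skill formation* (**OCSF**). Their organizer must give each of $k$ tasks a coalition with prescribed proportions of the levels of $m$ skills, while screening as few agents as possible.

The main difficulty is that the organizer rarely knows the population. Without that knowledge, it may leave a last seat that almost nobody can fill. The learning algorithms of [4, 8] estimate the entire distribution, so their bounds scale with the square root of the number of skill vectors, which is exponential in $m$. They also satisfy the requirements only approximately, and their extension to infinite skill domains is left open in [4]. This leaves a basic question: *what does it cost not to know the distribution?*

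In this paper, we measure that cost by the *price of ignorance*. It is the best worst-case ratio between the expected number of agents screened by an uninformed organizer and by an optimal informed one, when both must meet the *same* requirements with probability one. Our results are as follows.

1. **A sharp general bound.** Over all requirements that can be tracked with $N$ states, the largest price is $(1+o(1))\ln N/\ln\ln N$ (Theorems 5.3 and 6.2). Further, if the informed optimum is $\mathrm{OPT}$, a $(1+\epsilon)$-optimal policy can be learned from $O(\epsilon^{-2}\log N)\cdot\mathrm{OPT}$ agents, with both guarantees holding in expectation.
2. **The cost of skill diversity.** In OCSF with fixed numbers of tasks, seats and levels, the price is $O(m/\log m)$, and this is tight. It can be $\Omega(m/\log^4m)$ even when the budget and $\mathrm{OPT}$ are polynomial in $m$ (Corollary 5.4 and Theorem 6.3).
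3. **Infinite domains.** For any skill domain and any requirement on $n$ seats, a ratio of $O(n\Lambda/\log(n\Lambda))$ is attainable, where $\Lambda=\ln(16k\cdot\mathrm{OPT})$ (Theorem 7.2).
4. **Vacant seats.** If $\delta n$ seats may stay vacant in expectation, the ratio drops to $O(\delta^{-1}\Lambda/\log\Lambda)$ (Theorem 7.3).

All the upper bounds come from one algorithm, which never estimates the distribution. Working backward from the completed states, it labels a state with the *time* at which it has seen $K$ agents leading from that state to previously labeled ones. These times form a potential function for the *true* distribution, and errors do not accumulate from one assignment to the next.

## 2 RELATED WORK

OCSF [4] extends the diverse committee selection problem of Do et al. [8] to several tasks. For an unknown distribution with full support on the set $\mathcal S$ of skill vectors, both works bound regret and constraint violations after $T$ arrivals by $\tilde O(\sqrt{|\mathcal S|T})$. Online stochastic convex programming [1] avoids the dependence on $|\mathcal S|$, but its violation bounds still grow like $\sqrt T$. Such methods are preferable when budgets are large and tolerances are loose. In contrast, our guarantees hold at every budget and tolerance, including zero, and need neither convexity nor full support. Other works compare with the optimal online policy in matching [13], and study unknown i.i.d. inputs in single-item selection [5].

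Our problem is also a stochastic shortest path problem [2] driven by exogenous inputs. General sample bounds for stochastic shortest paths scale with the number of states [15]. Bounds for exogenous inputs involve the logarithm of the number of policies [14], or an effective dimension that can be as large as the number of possible inputs [16]. Sampled Bellman backups [3, 10] avoid the size of the input space, but their guarantees deteriorate with the effective horizon. Here the horizon is $\mathrm{OPT}$ itself, and every sample costs one unit of it. By exploiting the option to reject, we obtain bounds that are linear in $\mathrm{OPT}$ and logarithmic in $N$. We know of no earlier bound of this form.

Several of our tools are classical. Sampling until a fixed number of successes is due to Haldane [9] and underlies the estimator of Dagum et al. [6]; our labeling reduces to it when there is one non-final state. Labeling outward from the target follows Dijkstra [7] and its stochastic analogues for known distributions [12]. Section 6 uses a standard change of measure, and the counting in Section 7.2 follows the idea of sample compression [11].

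## 3 ONLINE COALITIONAL SKILL FORMATION

We follow the model of [4]. Write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. An agent has a *skill vector* $\mathbf s\in\mathcal S=\times_{i=1}^m[\alpha_i]$. The *skill coverage* $\mathbf x(C)$ of a coalition $C$ lists, for each skill $i$ and level $j$, the fraction of its members with $s^i=j$. Each task $\tau_q$, $q\in[k]$, has a budget $B_q$, a goal $g^{\tau_q}$ and a tolerance $\epsilon_q\ge0$. We call a coalition structure $(C^q)_{q=1}^k$ *feasible* if
$$|C^q|=B_q\quad\text{and}\quad\|\mathbf x(C^q)-g^{\tau_q}\|_\infty\le\epsilon_q\qquad\forall q\in[k].$$
The number of *seats* is $n=\sum_qB_q$.

Agents arrive i.i.d. from a distribution $\mathcal P$. Each is immediately and irrevocably rejected or assigned to one task. Let $\mathcal T$ be the number of arrivals until the structure is feasible, with $\mathcal T=\infty$ if it never is. The *sample complexity* of a possibly randomized algorithm $\mathcal A$ is $\mathbb E^{\mathcal A}_{\mathcal P}[\mathcal T]$. A finite sample complexity thus implies feasibility with probability one.

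**The organizer's goal:** Let $\mathrm{OPT}=\mathrm{OPT}(\mathcal P)$ be the infimum of the sample complexity over all online algorithms, including those tailored to $\mathcal P$. The *price of ignorance* of the requirements is
$$\inf_{\mathcal A}\ \sup_{\mathcal P:\ \mathrm{OPT}(\mathcal P)<\infty}\ \frac{\mathbb E^{\mathcal A}_{\mathcal P}[\mathcal T]}{\mathrm{OPT}(\mathcal P)}.$$
There are no free samples: agents observed only for learning count toward $\mathcal T$. We assume $\mathrm{OPT}<\infty$ throughout.

### 3.1 Selection Processes

Our analysis uses only the following structure.

**Definition 1.** A *selection process* consists of a set $\mathcal U$ of states, a set $F\subset\mathcal U$ of final states, an initial state $u_0\notin F$, and a map $f:\mathcal U\times\mathcal S\times[k]\to\mathcal U$, all known to the organizer. Assigning $\mathbf s$ to task $\tau_q$ in state $u$ leads to $f(u,\mathbf s,q)$, while a rejection leaves the state unchanged. The state after $t$ arrivals is $u_t$, and $\mathcal T=\inf\{t:u_t\in F\}$.

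Here $\mathcal S$ and $\mathcal U$ may be any measurable spaces, and all sets and maps are assumed measurable. In OCSF it suffices to record how many members of each coalition have each level of each skill, with one absorbing *dead* state for an exceeded budget. Letting $\bar\alpha=\sum_i\alpha_i$, the number of states satisfies
$$N\le1+\prod_{q=1}^k(B_q+1)^{\bar\alpha}.\tag{1}$$

## 4 THE AGENTS' DISTRIBUTION IS *KNOWN*

We first relate the informed optimum to potential functions. A *potential* is a map $h:\mathcal U\to[0,\infty]$ that vanishes on $F$. Let $h^-(u,\mathbf s)=\min_qh(f(u,\mathbf s,q))$. When $h(u)<\infty$, the *drift* of $h$ at $u$ is
$$D_h(u)=\mathbb E_{\mathbf s\sim\mathcal P}\big[(h(u)-h^-(u,\mathbf s))_+\big].$$
The policy $\mathrm{Descent}(h)$ assigns $\mathbf s$ to the first task attaining $h^-(u,\mathbf s)$ if $h^-(u,\mathbf s)<h(u)$, and rejects her otherwise. The next lemma is a form of the usual Bellman inequalities [2].

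**Lemma 4.1.** *(i) If $h$ is a bounded potential with $D_h\le c$ everywhere, then $h(u_0)\le c\cdot\mathrm{OPT}$.*

*(ii) If $\mathrm{Descent}(h)$ starts from a state $u$ with $h(u)<\infty$, then $\mathbb E\big[\sum_{t<\mathcal T}D_h(u_t)\big]\le h(u)$.*

*Proof.* (i) Any algorithm with $\mathbb E[\mathcal T]<\infty$ satisfies $h(u_0)\le\sum_{t<\mathcal T}(h(u_t)-h(u_{t+1}))_+$ almost surely. Given the history up to time $t$, the summand has expectation at most $D_h(u_t)\le c$. Hence $h(u_0)\le c\,\mathbb E[\mathcal T]$.

(ii) Under $\mathrm{Descent}(h)$, the decrements $h(u_t)-h(u_{t+1})$ are nonnegative, have conditional expectation $D_h(u_t)$, and sum to at most $h(u)$. □

Running $\mathrm{Descent}(h)$ requires no knowledge of $\mathcal P$. It therefore suffices to find a potential that is small at $u_0$ and has large drift at every non-final state where it is finite.

## 5 THE AGENTS' DISTRIBUTION IS *UNKNOWN*

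In this section, we construct such a potential from the arrivals (Subsection 5.1) and bound the resulting sample complexity (Subsection 5.2).

### 5.1 Labeling States by Time

Algorithm 1 has two phases. The first rejects every agent, and uses each one to update all states at once. The second descends along the resulting labels.

> **Algorithm 1** BackLabel
>
> **Input:** A selection process and an integer $K\ge1$
>
> 1. Set $L(u)\leftarrow0$ for $u\in F$ and $L(u)\leftarrow\infty$ otherwise. Set $t\leftarrow0$.
> 2. **while** $L(u_0)=\infty$ **do**
>    - Set $t\leftarrow t+1$. Observe the next agent $X_t$ and reject her.
>    - Every $u$ with $L(u)=\infty$ and $L^-(u,X_t)<t$ scores a *hit*.
>    - Every $u$ that has just scored its $K$-th hit gets the label $L(u)\leftarrow t$.
> 3. Run $\mathrm{Descent}(L)$ from $u_0$ on the subsequent agents $Y_1,Y_2,\dots$

For the analysis, continue the labeling forever on auxiliary independent draws from $\mathcal P$. The additional labels exceed $L(u_0)$, so they do not affect the second phase. We may thus regard $(X_t)_{t\ge1}$ and $(Y_t)_{t\ge1}$ as independent i.i.d. sequences. Write $D=D_L$, and let
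$$p_t(u)=\Pr_{\mathbf s\sim\mathcal P}[L^-(u,\mathbf s)<t].$$
Both $p_t(u)$ and the event $\{L(u)\ge t\}$ are determined by $X_1,\dots,X_{t-1}$. Given these agents, $u$ scores a hit at time $t$ with probability $\mathbb 1_{\{L(u)\ge t\}}\,p_t(u)$.

For any integer $M\ge1$, counting the integers $t$ with $L^-(u,\mathbf s)<t\le L(u)\wedge M$ gives our key identity:
$$\sum_{t=1}^{L(u)\wedge M}p_t(u)=\mathbb E_{\mathbf s\sim\mathcal P}\big[(L(u)\wedge M-L^-(u,\mathbf s))_+\big]=D_{L\wedge M}(u).\tag{2}$$
In particular, $D(u)=\sum_{t\le L(u)}p_t(u)$ whenever $L(u)<\infty$. That is, the *true* drift at a labeled non-final state equals the sum of its conditional hit probabilities, and the state has scored exactly $K$ hits. We use this first to bound the labels from above, and then to bound the drift from below.

**Lemma 5.1.** $\mathbb E[L(u_0)]\le K\cdot\mathrm{OPT}$ *and* $\mathbb E[L(u_0)^2]\le2(K\cdot\mathrm{OPT})^2$.

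*Proof.* Fix $M$ and consider the deterministic potential $h(u)=\mathbb E[L(u)\wedge M]$. The expression $\max_q(h(u)-h(f(u,\mathbf s,q)))_+$ is convex in $h$, so Jensen's inequality gives $D_h(u)\le\mathbb E[D_{L\wedge M}(u)]$. By (2), the right side is the expected number of hits of $u$ up to time $M$, which is at most $K$. Lemma 4.1(i) yields $h(u_0)\le K\cdot\mathrm{OPT}$. Letting $M\to\infty$ proves the first claim.

Next, fix an integer $a\ge0$, and let $L'$ be the labels produced from scratch by $X_{a+1},X_{a+2},\dots$. We show that $L(u)\le a+L'(u)$ by induction on finite values of $L'(u)$. This is clear if $L'(u)=0$. Otherwise, there are $K$ times $t\le L'(u)$ at which some $v=f(u,X_{a+t},q)$ has $L'(v)<t$, and hence $L(v)<a+t$. In the original labeling, $u$ scores a hit at each such time $a+t$ unless it is already labeled. This completes the induction.

Since $L'$ is independent of $X_1,\dots,X_a$ and distributed as $L$,
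$$\Pr[L(u_0)>a+b]\le\Pr[L(u_0)>a]\cdot\Pr[L(u_0)>b].$$
Summing over all integers $a,b\ge0$ gives $\mathbb E[L(u_0)(L(u_0)+1)/2]\le(\mathbb E[L(u_0)])^2$. □

We will twice use the following standard fact. If $\xi_1,\xi_2,\dots$ are adapted indicators with conditional means $\pi_1,\pi_2,\dots$, and $\mu\ge1$, then
$$\mu^{\sum_{i\le t}\xi_i}\exp\Big(-(\mu-1)\sum_{i\le t}\pi_i\Big)\tag{3}$$
is a nonnegative supermartingale that starts at $1$. Indeed, $1+(\mu-1)\pi\le e^{(\mu-1)\pi}$.

**Lemma 5.2.** *For every fixed $u\notin F$ and $\theta\in(0,1)$,*
$$\Pr[L(u)<\infty\text{ and }D(u)\le\theta K]\le(\theta e^{1-\theta})^K.$$
*In particular, $\Pr[L(u)<\infty\text{ and }D(u)\le K/y]\le(e/y)^K$ for all $y>0$.*

*Proof.* Apply (3) to the hits of $u$ with $\mu=1/\theta$. On the stated event, (2) shows that its value at time $L(u)$ is at least $\theta^{-K}e^{-(1-\theta)K}$. The maximal inequality for nonnegative supermartingales gives the first claim. The second follows by taking $\theta=1/y$, and is trivial for $y\le1$. □

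### 5.2 The Sample Complexity of BackLabel

**Theorem 5.3.** *Consider any selection process with at most $N$ states, and any $\mathcal P$.*

*(i) For every $K\ge4$, the sample complexity of Algorithm 1 is at most*
$$\big(K+2eN^{1/K}\big)\cdot\mathrm{OPT}.$$
*Hence, the price of ignorance is at most $(1+o(1))\ln N/\ln\ln N$ as $N\to\infty$.*

*(ii) For every $K\ge8\ln N$, the first phase has expected length at most $K\cdot\mathrm{OPT}$, and the second has expected length at most $\big(1+O(\sqrt{(\ln N)/K})\big)\cdot\mathrm{OPT}$.*

*Proof.* Lemma 5.1 bounds the first phase in both parts. Let $R$ be the maximum of $K/D(u)$ over non-final states with finite labels. Before stopping, $\mathrm{Descent}(L)$ visits only such states. By Lemma 4.1(ii), the length $\sigma$ of the second phase satisfies
$$\mathbb E[\sigma\mid L]\le R\cdot L(u_0)/K.\tag{4}$$

(i) Let $y_0=eN^{1/K}$. Lemma 5.2 and a union bound give $\Pr[R\ge y]\le(y_0/y)^K$. Therefore $\mathbb E[R^2]\le y_0^2K/(K-2)\le2y_0^2$. By (4), the Cauchy–Schwarz inequality and Lemma 5.1, $\mathbb E[\sigma]\le2y_0\cdot\mathrm{OPT}$.

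For the asymptotic claim, put $H=\ln N$ and $K=\lceil H/(\ln H-2\ln\ln H)\rceil$. Then $K=(1+o(1))H/\ln H$ and $N^{1/K}\le H/\ln^2H$.

(ii) Let $V=(R-1)_+$. For $z>0$ and $\theta=1/(1+z)$,
$$-\ln(\theta e^{1-\theta})=\ln(1+z)-\frac z{1+z}\ge\frac14\ln(1+z^2),$$
since both sides vanish at $0$ and their derivatives satisfy $z/(1+z)^2\ge z/(2+2z^2)$. Lemma 5.2 thus gives $\Pr[1+V^2\ge w]\le Nw^{-K/4}$ for $w>1$. Integrating,
$$\mathbb E[V^2]\le N^{4/K}\frac K{K-4}-1=O\Big(\frac{\ln N}K\Big).$$
Finally, (4), Cauchy–Schwarz and Lemma 5.1 give $\mathbb E[\sigma]\le\big(1+\sqrt{2\mathbb E[V^2]}\big)\cdot\mathrm{OPT}$. □

The labels of different states may be strongly correlated, because they come from the same agents. This is harmless, since (2) controls the drift at each state separately. Combining Theorem 5.3 with (1), we obtain:

**Corollary 5.4.** *For all goals and tolerances, the price of ignorance in OCSF is $O(H/\log H)$, where $H=3+\bar\alpha\sum_q\ln(B_q+1)$. For fixed numbers of tasks, seats and levels per skill, it is $O(m/\log m)$.*

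**Remark 1.** The first phase takes $O(Nk)$ evaluations of $f$ per agent, and the second takes $k$. In OCSF, the number of agents is thus within a nearly linear factor in $m$ of the optimum, but the computation remains exponential in $m$.

## 6 LOWER BOUNDS

In this section, we show that the above prices are unavoidable. Each construction hides one favorable option among many. Let $\mathcal Q$ be a distribution on $\mathcal S$, and let $(A_o)_{o\in\mathcal O}$ be finitely many sets with $\mathcal Q(A_o)=a>0$. For $0<p\le1-a$, define
$$\mathcal P_o=(1-p)\,\mathcal Q+p\,\mathcal Q(\cdot\mid A_o).$$
Given $b>0$, call a non-final state $u$ *$o$-lucky* if $\Pr_{\mathbf s\sim\mathcal P_o}[\exists q:f(u,\mathbf s,q)\in F]>b$.

**Lemma 6.1.** *Suppose that every run visits at most $\nu$ distinct states, and that each state is $o$-lucky for at most an $\eta$ fraction of the options. For every algorithm, integer $t\ge1$ and $c>0$, there is an option $o$ with*
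$$\Pr_{\mathcal P_o}[\mathcal T\le t]\le tb+\Pr[\mathrm{Bin}(t,p+a)>c]+\nu\eta\,(1+p/a)^c.\tag{5}$$

*Proof.* The probability of entering $F$ within $t$ steps from a state that is not $o$-lucky is at most $tb$. Let $E_o$ be the event of visiting an $o$-lucky state within $t$ steps. The density of $\mathcal P_o$ with respect to $\mathcal Q$ is at most $1+p/a$ on $A_o$ and at most $1$ elsewhere. Also, $\mathcal P_o(A_o)\le p+a$. Splitting according to whether more than $c$ of the first $t$ agents lie in $A_o$,
$$\Pr_{\mathcal P_o}[E_o]\le\Pr[\mathrm{Bin}(t,p+a)>c]+(1+p/a)^c\Pr_{\mathcal Q}[E_o].$$
Under $\mathcal Q$, the law of the run does not depend on $o$. Hence the average of $\Pr_{\mathcal Q}[E_o]$ over $o$ is at most $\nu\eta$. □

In each application below, $c\to\infty$ and $t(p+a)/c$ stays bounded away from $1$ from below. The binomial term therefore tends to zero by Chebyshev's inequality. Once the other two terms also vanish, every algorithm has sample complexity at least $(1-o(1))t$ under some $\mathcal P_o$.

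**Theorem 6.2.** *There are selection processes with $N$ states whose price of ignorance is at least $(1-o(1))\ln N/\ln\ln N$.*

*Proof.* Let $k=N-2$, $H=\ln k$ and $\mathcal S=\{0,1\}^k$. The states are $u_0$, the elements of $[k]$, and one final state. From $u_0$, assigning any agent to $\tau_q$ leads to state $q$. From state $q$, assigning an agent with $s^q=1$ leads to the final state, and other agents change nothing.

Let $\mathcal Q$ have independent coordinates with mean $a=H^{-2}$. For $o\in[k]$, let $A_o=\{\mathbf s:s^o=1\}$, and let $p=1/H$. An informed organizer moves to state $o$ and waits, so $\mathrm{OPT}(\mathcal P_o)\le1+H$.

With $b=a$, only state $o$ is $o$-lucky, so we may take $\eta=1/k$ and $\nu=3$. Fix $\gamma\in(0,1/2)$, and set
$$t=\lfloor(1-2\gamma)H^2/\ln H\rfloor,\qquad c=(1-\gamma)H/\ln H.$$
Then $tb\le1/\ln H$ and $(1+p/a)^c=k^{1-\gamma+o(1)}$, so the bound in (5) is $o(1)$. The price is at least $(1-2\gamma-o(1))H/\ln H$, and $\gamma$ is arbitrary. □

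Thus, the leading constant in Theorem 5.3(i) is optimal. The process above forces the organizer to choose its option first, whereas seats in OCSF can be filled in any order. The next theorem shows that the price remains large nonetheless.

**Theorem 6.3.** *Consider OCSF with one task and $m$ binary skills.*

*(i) With two seats and zero tolerance, the price of ignorance can be $\Omega(m/\log m)$.*

*(ii) There are instances with arbitrarily large $n$ and $m=\Theta(n\log n)$ whose price is $\Omega(n/\log^3n)$, even over distributions with $\mathrm{OPT}\le n^{O(1)}$.*

*Proof.* In both parts, we use the coalition itself as the state, together with the dead state. Thus $\nu=n+2$.

(i) Require each level of each skill in proportion $1/2$, so that the two members must have complementary skill vectors. Let $\mathcal Q$ be uniform, and let the sets $A_o$ be the $2^{m-1}$ complementary pairs. Then $a=2^{1-m}$, and we take $p=ma$. An informed organizer waits for a member of $A_o$ and then for her complement, so $\mathrm{OPT}(\mathcal P_o)\le3/p$.

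With $b=a$, a state can be $o$-lucky only if it consists of one member of $A_o$. Hence $\eta=2^{1-m}$. Set $t=\lfloor m/(4p\ln m)\rfloor$ and $c=m/(2\ln m)$. Then $tb=o(1)$ and $(1+m)^c=e^{m/2+o(m)}=o(2^m)$. The bound in (5) is $o(1)$, and the price is at least $(1-o(1))m/(12\ln m)$.

(ii) *The instance.* Let $\ell$ be large, $r=\lceil3\log_2\ell\rceil$ and $n=\ell+r$. Every agent has one of $n$ roles: *link* $i\in[\ell]$ or *inspector* $j\in[r]$. A link carries an option bit, a left string and a right string, with both strings in $\{0,1\}^r$. An inspector carries two bits and a set of *vetoes* in $[\ell]\times\{0,1\}$. We require that:

- (a) every role occurs once;
- (b) the right string of link $i$ equals the left string of link $i+1$ for all $i<\ell$;
- (c) the two bits of inspector $j$ equal the $j$-th bits of the left string of link $1$ and the right string of link $\ell$, respectively;
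- (d) no inspector vetoes a pair $(i,z)$ in which $z$ is the option bit of link $i$.

These are OCSF requirements. For (a), use one skill per role, to be held by exactly one member. For each bit equality in (b) and (c), use a skill held by the first party if her bit is $1$ and by the second if hers is $0$, again to be held by exactly one member. For each triple $(i,z,j)$, use a skill held by link $i$ if her option bit is $z$ and by inspector $j$ if she vetoes $(i,z)$, to be held by at most one member. With tolerance $1/(2n)$, the goal $1/n$ expresses "exactly one" and the goal $1/(2n)$ expresses "at most one". In total, $m=n+(\ell+1)r+2\ell r$.

*The distributions.* Under $\mathcal Q$, the role and all bits are uniform and independent. An inspector vetoes each pair independently with probability $\beta$, where
$$(1-\beta)^\ell=\frac1{\ell^32^rr}\le\ell^{-6}.$$
For $o\in\{0,1\}^\ell$, let $A_o$ consist of the inspectors that veto no pair $(i,o_i)$. Then $a=1/(\ell^32^rn)$, and we take $p=\ell^2a=1/(\ell2^rn)$.

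An informed organizer takes the links in order, with option bits $o_i$ and matching strings. Each arrival suits it with probability at least $2^{-r-2}/n$, so this takes at most $4/p$ arrivals in expectation. It then takes matching inspectors from $A_o$ in order, each arriving with probability at least $p/(4r)$. Hence $\mathrm{OPT}(\mathcal P_o)\le8r^2/p=n^{O(1)}$.

*The lucky states.* A coalition that can be completed in one step lacks exactly one role. If it lacks a link, then both of her strings are forced, and the completion probability is at most $4^{-r}/n\le p/\ell^2$.

If it lacks an inspector, she must lie in $A_{o'}$, where $o'$ lists the links' option bits. When $o$ and $o'$ differ in at least $\ell/4$ positions,
$$\mathcal P_o(A_{o'})\le a+p(1-\beta)^{\ell/4}\le2p\,\ell^{-3/2}.$$
Take $b=2p\,\ell^{-3/2}$. By Hoeffding's inequality, at most an $\eta=e^{-\ell/8}$ fraction of the options are within distance $\ell/4$ of a given $o'$.

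Finally, set $t=\lfloor\ell/(40p\ln\ell)\rfloor$ and $c=\ell/(20\ln\ell)$. Then $tb=o(1)$ and $(1+\ell^2)^c=e^{\ell/10+o(\ell)}$, so the bound in (5) is $o(1)$. The price is $\Omega(\ell/(r^2\log\ell))=\Omega(n/\log^3n)$. □

The experiments in [4] suggest that greater skill diversity harms the learning algorithms. Corollary 5.4 and Theorem 6.3 show that some harm is inherent. Measured in screened agents, however, the part due to learning is nearly linear in $m$.

## 7 INFINITE SKILL DOMAINS

We now let $\mathcal S$ be any measurable space, and let feasibility be *any* measurable condition on structures that fill all $n$ seats. This covers, for instance, real-valued skills whose sums must be near the tasks' goals, and compatibility constraints between members. The state is the list of at most $n$ assigned (agent, task) pairs, or the dead state. Note that $\mathrm{OPT}\ge n$, and write $\Lambda=\ln(16k\cdot\mathrm{OPT})$.

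Lemmas 5.1 and 5.2 did not require finitely many states. Any label can be computed on demand from the recorded agents by a recursion of depth at most $n$. However, the right value of $K$ now depends on $\mathrm{OPT}$, which we guess by doubling.

In *epoch* $j=0,1,\dots$, set $T=2^jn$ and $K=K(T)$, and label from scratch using $8KT$ new agents. Let $E$ be the event that $u_0$ receives a label. If $E$ occurs, the organizer starts a second phase, of length $\sigma$, and runs no further epochs. Otherwise, it moves to the next epoch. All statements about an epoch are conditional on reaching it.

**Lemma 7.1.** *Suppose that $K(\cdot)$ is nondecreasing, $K(2T)\le2K(T)$, and $\mathbb E[\mathbb 1_E\,\sigma]=O(KT)$ in every epoch. Then the sample complexity is $O(K(\mathrm{OPT})\cdot\mathrm{OPT})$.*

*Proof.* Each epoch has expected cost $O(KT)$. The first guess $T\ge\mathrm{OPT}$ is at most $2\,\mathrm{OPT}$, and the costs up to it sum to $O(K(\mathrm{OPT})\cdot\mathrm{OPT})$. From then on, each epoch fails with probability at most $1/8$, by Lemma 5.1 and Markov's inequality, while $KT$ grows by a factor of at most $4$. □

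### 7.1 Meeting Arbitrary Requirements Exactly

Although there are infinitely many states, few of them can be formed from the agents of the second phase. Those states are independent of the labels.

**Theorem 7.2.** *For any skill domain and any requirement on $n$ seats, an algorithm that does not know $\mathcal P$ attains sample complexity $O\big(n\Lambda/\log(n\Lambda)\big)\cdot\mathrm{OPT}$.*

*Proof.* The second phase is $\mathrm{Descent}(L)$. Let $K(T)$ be the least integer $K\ge12n$ with $K\ln K\ge2n\ln(16kT)$. It satisfies the growth conditions of Lemma 7.1. Since $\Lambda\ge\ln(16n)$, we have $K(\mathrm{OPT})=O(n\Lambda/\log(n\Lambda))$. Further, $K\ge12n$ implies $K\ln K-K-n\ln K\ge\frac12K\ln K$, and so
$$(2kKT)^n(e/K)^K\le1.\tag{6}$$

Index the second phase from time $0$, and let $G=\sum_{t<\sigma}D(u_t)/K$. On $E$, Lemma 4.1(ii) shows that the expected remainder of this sum is at most $8T$ at every time. Since
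$$G^2\le2\sum_{t<\sigma}\frac{D(u_t)}K\sum_{t\le t'<\sigma}\frac{D(u_{t'})}K,$$
we get $\mathbb E[\mathbb 1_EG^2]\le128T^2$.

Fix an integer $t=zKT$ with $z\ge1$, and condition on $Y_1,\dots,Y_t$. These agents form at most $(2kt)^n$ lists of length at most $n$. By Lemma 5.2 and (6), the probability that one of these lists is non-final, labeled, and has drift at most $z^{-1/4}$ is at most
$$(2kzKT)^n(e/K)^Kz^{-K/4}\le z^{n-K/4}\le z^{-2}.$$
If there is no such list, then $E$ and $\sigma\ge t$ together imply $G\ge Tz^{3/4}$. By Markov's inequality,
$$\Pr[E\text{ and }\sigma\ge t]\le z^{-2}+128z^{-3/2}.$$
Summing over $t\ge KT$ gives $\mathbb E[\mathbb 1_E\,\sigma]=O(KT)$, and Lemma 7.1 applies. □

By Theorem 6.3(i), this bound is tight for $n=2$. By Theorem 6.3(ii), its dependence on $n$ is tight up to logarithmic factors.

### 7.2 Leaving a Few Seats Vacant

The dependence on $n$ comes from a few seats that are hard to fill. We say that a partial structure has *$J$ vacancies* if adding $J$ suitable skill vectors makes it feasible. We now let the organizer stop at such a structure, while the benchmark $\mathrm{OPT}$ must still fill every seat.

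**Theorem 7.3.** *For any skill domain, any requirement on $n$ seats and any $\delta\in(0,1]$, an algorithm that does not know $\mathcal P$ leaves at most $\delta n$ vacancies in expectation, and screens $O(\delta^{-1}\Lambda/\log\Lambda)\cdot\mathrm{OPT}$ agents in expectation.*

*Proof.* Let $K(T)$ be the least integer with
$$K\ge64/\delta\quad\text{and}\quad K\ln K\ge(64/\delta)\ln(16kT).\tag{7}$$
It satisfies the growth conditions of Lemma 7.1, and $K(\mathrm{OPT})=O(\delta^{-1}\Lambda/\log\Lambda)$.

*The second phase.* Let $\rho=\delta n/(32KT)\le1/2$. At each arrival, follow $\mathrm{Descent}(L)$ with probability $1-\rho$. Otherwise, reject the arrival and make a *virtual move*: take the agent $X_t$ who gave the current state $u$ its *first* hit, and move to a state $f(u,X_t,q)$ with label less than $t$. The corresponding seat stays vacant.

Every move decreases the label, and a full list has a finite label only if it is feasible. Hence the phase ends at a feasible list after exactly $n$ moves. Let $J$ be the number of virtual moves, and let $X$ denote the agents of the epoch. On $E$,
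$$\rho\,\mathbb E[\sigma\mid X]=\mathbb E[J\mid X]\le n.\tag{8}$$

Let $v_1,\dots,v_J$ be the states from which virtual moves are made, and let $t_1,\dots,t_J$ be the times of their first hits. With $t_0=8KT+1$, we have
$$t_i\le L(v_i)<t_{i-1}\qquad\forall i\in[J].\tag{9}$$
Let $W=\sum_{i\le J}D(v_i)$. A step from $u$ decreases the label by at least $(1-\rho)D(u)$ in expectation, and adds $\rho D(u)$ to $W$ in expectation. Thus, on $E$,
$$\mathbb E[W\mid X]\le\frac\rho{1-\rho}L(u_0)\le\frac{\delta n}2.\tag{10}$$
By (9), the states $v_i$ scored their hits in disjoint time intervals. We show that this and (10) force $J$ to be small.

*Counting transcripts.* A *transcript* $\omega$ specifies, for each of the $n$ moves, whether it is virtual, the index $x\ge1$ of its agent ($X_x$ or $Y_x$), and its task. Let $w_\omega$ be the product of $1/(2kx(x+1))$ over its moves, so that $\sum_\omega w_\omega\le1$. We consider only transcripts whose virtual indices satisfy $t_0>t_1>\dots>t_J$.

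Fix $\omega$, and condition on all the $Y_x$ and on $X_{t_1},\dots,X_{t_J}$. This determines the states $v_1,\dots,v_J$ described by $\omega$. Reveal the remaining agents of the epoch in increasing order. For $t_i<t<t_{i-1}$, let $\xi_t$ indicate that $v_i$ scores a hit at time $t$. Its conditional mean is $\mathbb 1_{\{L(v_i)\ge t\}}\,p_t(v_i)$. Let $Z_\omega$ be the final value of (3) for these indicators, with $\mu=K$. Then $\mathbb E[Z_\omega]\le1$.

On $E$, let $\omega^*$ be the realized transcript. By (9), the last $K-1$ hits of each $v_i$ are counted in $Z_{\omega^*}$. By (2), the conditional means sum to at most $W$. Therefore
$$\ln Z_{\omega^*}\ge(K-1)(J\ln K-W).$$
In epoch $j$, the inequality $\ln y\le y$ gives
$$\mathbb E\big[\mathbb 1_E\ln(2^{-j}w_{\omega^*}Z_{\omega^*})\big]\le2^{-j}\sum_\omega w_\omega\mathbb E[Z_\omega]\le2^{-j}.$$
Combining the last two displays,
$$(K-1)\ln K\cdot\mathbb E[\mathbb 1_EJ]\le(K-1)\,\mathbb E[\mathbb 1_EW]+\mathbb E\big[\mathbb 1_E\ln(2^j/w_{\omega^*})\big]+2^{-j}.\tag{11}$$

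*Conclusion.* All indices in $\omega^*$ are at most $8KT+\sigma$. By (7) and (8), $\mathbb E[\sigma\mid X]\le32KT/\delta\le K^2T$. Using $2^j\le T$, Jensen's inequality and (7), we obtain on $E$:
$$\begin{aligned}\mathbb E\big[\ln(2^j/w_{\omega^*})\mid X\big]&\le\ln T+n\ln(2k)+2n\ln(2K^2T)\\&\le n\big(4\ln K+3\ln(2kT)\big)\le\frac{\delta n}4(K-1)\ln K.\end{aligned}$$
Substituting this and (10) into (11), and using $K\ge64/\delta$, gives
$$\mathbb E[\mathbb 1_EJ]\le\frac{\delta n}2\Pr[E]+\frac\delta4\,2^{-j}.$$
At most one epoch succeeds, so summing over the epochs bounds the expected number of vacancies by $\delta n/2+\delta/2\le\delta n$. The same inequality and (8) give $\mathbb E[\mathbb 1_E\,\sigma]\le\delta n/\rho=32KT$. Lemma 7.1 now bounds the number of screened agents. □

**Remark 2.** Both factors in Theorem 7.3 are needed. The proof of Theorem 6.3 shows that a feasible coalition is formed by time $t$ with probability $o(1)$, so its bounds also apply to algorithms with at most $1/2$ expected vacancies. Part (i) then gives $\Omega(\Lambda/\log\Lambda)$ for $\delta=1/4$. Part (ii) gives $\Omega(\delta^{-1}/\log^3(1/\delta))$ for $\delta=1/(2n)$, with $\Lambda=O(\log(1/\delta))$.

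## 8 CONCLUSIONS AND FUTURE WORK

We determined the worst-case price of not knowing the agents' distribution for requirements with $N$ states, including its leading constant. For OCSF, this yields the tight dependence $m/\log m$ on the number of skills, with the requirements met exactly. The same labeling handles infinite skill domains and arbitrary requirements, and a small fraction of vacant seats removes the linear dependence on the number of seats.

Two questions remain open. First, our OCSF lower bounds use a single task, and we have not shown that the dependence of Corollary 5.4 on $k$ and on the budgets is tight. Theorem 7.3 suggests that the dependence on $k$ may be only polylogarithmic. Second, our algorithms economize on screened agents rather than on computation. It would be useful to identify requirements for which the labels can be represented and updated in polynomial time.
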